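\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{parskip}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{rmk}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\law}{\operatorname{law}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\mpw}{\textsf{MPW}}

\title{A Sharp Threshold for Controlling the Joint Wasserstein Distance via Random Marginals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Generative models for tabular data are often trained to reproduce low-dimensional marginals. The marginally-penalized Wasserstein (\mpw) loss of Lu, Zhong and Wong rests on the idea that such marginals can align the joint distribution and so avoid the curse of dimensionality. We determine the targets for which this is true, when the penalty is averaged over $k$ uniformly sampled columns and all distances are normalized per column.

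For arbitrary targets on $[0,1]^d$ or $\{1,\dots,q\}^d$ and $k\to\infty$, a vanishing penalty forces the joint Wasserstein distance to vanish, for every generator, if and only if a record can be imputed from $k$ random entries, read at finite resolution in the continuous case. Each implication costs only a factor $1+\delta$ in $k$, for any fixed $\delta>0$. For categorical data with $k\to\infty$ and $k=o(d)$ we prove a second threshold of the same precision. If the generator must also have at least the entropy of the target, up to $o(d)$, then the penalty controls the joint distance if and only if the total correlation of a record, given $k$ random entries, is $o(d)$. For such targets, the \mpw{} loss with an entropy bonus learns the joint distribution to any fixed accuracy from $O(q^{(1+\delta)k})$ samples, with a constant free of $d$, and the exponent is optimal.
\end{abstract}

\section{Introduction}

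A synthetic table is useful to the extent that analyses run on it agree with analyses run on real data. This is a requirement on the joint distribution of the columns. Joint distributions are hard to compare, since the empirical Wasserstein distance may need a sample exponential in the dimension, whereas marginals of a few columns are easy to estimate. Many synthesizers are therefore built around marginals, including those used in private data release \cite{MSM}.

Lu, Zhong and Wong \cite{LZW} brought this idea to optimal transport. Their \mpw{} loss adds Wasserstein distances between marginals to the joint Wasserstein distance, and its generalized form allows marginals of any order. They argue that the marginal terms steer the joint distribution toward the target and counter mode collapse. Their rate for the marginals is $n^{-1/2}$, but their rate for the joint distribution remains $n^{-1/d}$. This leaves open the question behind the method. \emph{For which targets, and from which order on, do approximately correct marginals force an approximately correct joint distribution?}

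It is classical that they need not: a $k$-wise independent distribution can be far from uniform \cite{AGM}. Positive results commonly assume that the target and the model share a graphical structure \cite{DDF}. Here we characterize the good targets without a structural assumption on either. We use marginals of $k$ uniformly sampled columns and measure all errors per column. The answer is given by a prediction problem that involves the target alone: reveal $k$ random entries of a record and predict another one.

First, marginals of order $k$ control the joint distance for all generators exactly when the prediction error vanishes (Theorem \ref{thm:main}). This holds for bounded continuous data and for categorical data, as $k\to\infty$, and the two critical orders agree up to a factor $1+\delta$ for every $\delta>0$.

Second, data with independent noise in every column fail this test at all orders $k=o(d)$, but an entropy constraint can repair the failure. For categorical data with $k\to\infty$ and $k=o(d)$, marginals and entropy together control the joint distance exactly when the logarithmic prediction loss has come down to the entropy per column (Theorem \ref{thm:ent} and Corollary \ref{cor:ent}). The threshold is again sharp up to $1+\delta$. For these targets, \mpw{} with an entropy bonus has a sample complexity that does not depend on $d$ and has the optimal exponent in $k$ (Theorem \ref{thm:est}).

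Third, for categorical data we find how much mode collapse the penalty permits. The least entropy of a generator with nearly correct marginals of order $k$ is the average entropy of those marginals, up to $o(k)$ (Theorem \ref{thm:collapse}).

Section \ref{sec:prelim} fixes notation and recalls the tools we use. Section \ref{sec:pen} defines the penalty and the prediction problem and discusses earlier work. Section \ref{sec:theory} states the results, and Section \ref{sec:conc} describes their limits. All proofs are in the Appendix.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Notation}
We write $[d]=\{1,\dots,d\}$ and $t_+=\max\{t,0\}$. Entropy $H$, mutual information $I$ and relative entropy $\KL$ use natural logarithms. The letter $C$ denotes absolute constants and $C_q$ denotes constants depending only on $q$. For $q\ge2$ let
\[
\varphi_q(t):=t\log(eq/t)\quad(0<t\le1),\qquad \varphi_q(0):=0,\qquad \varphi_q(t):=\varphi_q(1)\quad(t>1).
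\]
This function is continuous, concave and nondecreasing.

\paragraph{Wasserstein distance}
A record is a point of $\X^d$. In the \emph{continuous case}, $\X=[0,1]$ and $c(a,b)=|a-b|$. In the \emph{categorical case}, $\X=[q]$ with $q\ge 2$ and $c(a,b)=\mathbf 1\{a\ne b\}$. For distributions $P,Q$ on $\X^d$ we put
\[
\rho(x,y):=\frac1d\sum_{j=1}^d c(x_j,y_j),\qquad W(P,Q):=\inf_{\pi\in\Pi(P,Q)}\E_\pi\,\rho(X,Y),
\]
where $\Pi(P,Q)$ is the set of couplings. Thus $W\le1$, and $W$ is jointly convex. On other powers of $\X$ we define $W$ with the corresponding normalization.

\paragraph{Information-theoretic tools}
We use the following standard facts \cite{CT,BLM}.

\emph{Fano's inequality.} If $A,A'$ are random words of length $t$ over $q$ letters, and the expected fraction of positions where they differ is at most $\eta$, then $H(A\mid A')\le t\varphi_q(\eta)$.

\emph{Pinsker's inequality.} The total variation distance between $\mu$ and $\nu$ is at most $\sqrt{\KL(\mu\|\nu)/2}$.

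\emph{Marton's inequality} \cite{Marton}. If $\nu$ is a product measure on $[q]^t$, then $W(\mu,\nu)\le\sqrt{\KL(\mu\|\nu)/(2t)}$ for every $\mu$.

\emph{The Efron--Stein inequality.} If $F$ is a square-integrable function of independent variables and $F_i$ does not depend on the $i$th one, then $\operatorname{Var}F\le\sum_i\E(F-F_i)^2$.

\section{Marginal Penalties and Imputation}\label{sec:pen}

\subsection{The Marginal Penalty of Order $k$}

Throughout, $J_1,J_2,\dots$ are independent and uniform on $[d]$. For a tuple $J=(J_1,\dots,J_k)$ let $\rho_J(x,y):=k^{-1}\sum_{i=1}^kc(x_{J_i},y_{J_i})$.

\begin{defn}[Marginal Penalty]
The \emph{marginal penalty of order $k$} is
\[
M_k(P,Q):=\E_J\inf_{\pi\in\Pi(P,Q)}\E_\pi\,\rho_J(X,Y).
\]
\end{defn}

By gluing, the infimum is the Wasserstein distance between the laws of $X_J$ and $Y_J$. Hence $M_k$ is a pseudometric and $M_k\le W$. The difficulty in reversing this inequality is that each $J$ may use its own coupling.

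\begin{rmk}
For $k\le d$, sampling columns without replacement changes $M_k$ by at most $k/d$: replace each index already used by a fresh one. On $[0,1]^d$ we have $\rho\le\|x-y\|_2/\sqrt d\le\sqrt\rho$, and one-hot encoding gives $\|x-y\|_2^2/d=2\rho$. So for $k=o(d)$, the threshold statements below apply to the Euclidean generalized \mpw{} penalty of \cite[Appendix A]{LZW}, with equal weights on all $k$-subsets and distances divided by the square root of their dimension.
\end{rmk}

\subsection{Imputation from Random Entries}

Let $X\sim P$ be independent of the $J_i$. The $i$th \emph{observation} is $O_i=(J_i,Z_i)$, and $O^t=(O_1,\dots,O_t)$.

In the categorical case $Z_i=X_{J_i}$, and we set $m=1$ and $\zeta=0$. In the continuous case we choose a \emph{resolution} $m\in\mathbb N_+$ and round at random: $Z_i=\lfloor mX_{J_i}+\xi_i\rfloor$, where the $\xi_i$ are independent and uniform on $[0,1)$. We then set $q=m+1$ and $\zeta=1/m$. In both cases the observations are i.i.d.\ given $X$, each $Z_i$ takes at most $q$ values, and $c(X_{J_i},Z_i/m)\le\zeta$.

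\begin{defn}[Imputation Error]
Let $e_t(P):=\inf_{\hat x}\E\,\rho(X,\hat x(O^t))$, where $\hat x$ ranges over maps into $\X^d$. This quantity is nonincreasing in $t$, and randomized maps do not lower it.
\end{defn}

\begin{defn}[Prediction Loss and Residual Dependence]
In the categorical case let
\[
h_P(t):=I(X;O^t),\qquad u_t(P):=\frac1d\sum_{j=1}^dH(X_j\mid O^t),\qquad v_t(P):=u_t(P)-\frac1dH(X\mid O^t).
\]
\end{defn}

Here $h_P(t)=H(Z_1,\dots,Z_t\mid J_1,\dots,J_t)$ is the average entropy of the marginals of order $t$. The number $u_t$ is the best logarithmic loss for predicting a random entry, and $v_t\in[0,u_t]$ is the conditional total correlation per column. The sequence $u_t$ is nonincreasing, and
\begin{equation}\label{eq:basic}
h_P(t)=\sum_{s<t}u_s\le t\log q,\qquad v_t=u_t-\frac{H(P)-h_P(t)}d,\qquad e_t\le u_t\le\varphi_q(e_t).
\end{equation}
The last two inequalities follow from $1-\max_a\theta(a)\le H(\theta)$ and from Fano's inequality. Applying Fano's inequality to optimal couplings also gives
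\begin{equation}\label{eq:cont}
|h_P(t)-h_Q(t)|\le t\varphi_q(M_t(P,Q)),\qquad |H(P)-H(Q)|\le d\varphi_q(W(P,Q)).
\end{equation}

\begin{defn}[Determination and Imputability]
Consider targets $P_d$ on $\X^d$ and orders $k=k_d$, with $d\to\infty$ and $\X$ fixed. We say that $(P_d)$ is
\begin{enumerate}
\item \emph{determined at order $k$} if, for every sequence $(Q_d)$, $M_k(P_d,Q_d)\to0$ implies $W(P_d,Q_d)\to0$;
\item \emph{entropy-determined at order $k$} (categorical case) if the same implication holds for every sequence with $H(Q_d)\ge H(P_d)-o(d)$;
\item \emph{imputable at order $k$} if $e_k(P_d)\to0$ in the categorical case, and if for every $\varepsilon>0$ some fixed resolution gives $\limsup_d e_k(P_d)\le\varepsilon$ in the continuous case.
\end{enumerate}
\end{defn}

\paragraph{Related works}
Entropy-determination is modeled on Ornstein's finitely determined processes. For stationary processes, block marginals and entropy control the $\bar d$ distance exactly when the process is very weak Bernoulli \cite{Orn,OW}. Our Corollary \ref{cor:ent} is a counterpart for randomly chosen columns. It needs no stationarity, and it also locates the order required.

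For bounded $k$, random marginals are tied to the cut metric \cite{CH}, which is weaker than $W$. Conditioning on a few coordinates to remove dependence is the pinning method \cite{Mon,RT}, and Austin \cite{Aus} relates approximation in $W$ by mixtures of products to dual total correlation. Testing in $W$ by querying coordinates is studied in \cite{GR}. The curve $u_t$ is essentially the EXIT curve of coding theory \cite{MMU}, and it also appears in the analysis of masked diffusions \cite{CCL}. To our knowledge, these works do not give a necessary and sufficient order for a given target.

A different line of work obtains fast joint rates by assuming a graphical model, in Wasserstein distance \cite{BE} or in stronger losses \cite{VTA,KD}. Generators of small support that fool a weak loss go back to \cite{AGLMZ}. In the proofs, Lemma \ref{lem:dec} uses the mutual information method of \cite{XR}, and Lemma \ref{lem:thin} is a variable-rate form of soft covering \cite{Wy,HV}.

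\section{Theoretical Analysis}\label{sec:theory}

For positive integers $k,\ell$ we write $K=k+\ell$ and
\[
\tau(\eta):=\eta+\sqrt{\frac{k}{2\ell}\,\varphi_q(m\eta)}.
\]
The function $\tau$ is concave and nondecreasing, with $\tau(0)=0$. It depends on $k$ and $\ell$ only through their ratio, and it does not depend on $d$.

\subsection{The Threshold for Marginals Alone}

\begin{thm}\label{thm:main}
Let $(P_d)$ be any sequence of continuous or categorical targets. Let $k=k_d\to\infty$, fix $\delta\in(0,1]$, and put $K=\lceil(1+\delta)k\rceil$.
\begin{enumerate}
\item[(a)] If $(P_d)$ is imputable at order $k$, then it is determined at order $K$.
\item[(b)] If $(P_d)$ is determined at order $k$, then it is imputable at order $K$.
\end{enumerate}
\end{thm}

\begin{rmk}
Since $M_{k+\ell}\le M_k+\ell/(k+\ell)$, determination cannot distinguish $k$ from $(1+o(1))k$. Theorem \ref{thm:main} therefore finds the critical order to the precision with which it is defined.
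\end{rmk}

Part (a) follows from a non-asymptotic inequality, in which nothing is assumed about $Q$.

\begin{thm}\label{thm:upper}
For all $P,Q$, all $k,\ell\ge1$ and, in the continuous case, all resolutions $m$,
\[
W(P,Q)\le 2e_k(P)+\tau\big(M_K(P,Q)\big).
\]
\end{thm}

\begin{rmk}
With $\ell=\lceil\delta k\rceil$, the tolerance needed on the marginals depends neither on $k$ nor on $d$. For large $k$, marginals within a fixed Wasserstein tolerance can be mutually singular, so the inequality does not follow from a comparison in total variation.
\end{rmk}

\begin{rmk}\label{rmk:rd}
Let $R(D)$ be the rate--distortion function of $P$, that is, the infimum of $I(U;X)$ over finitely valued $U\in\X^d$ with $\E\rho(X,U)\le D$. Lemma \ref{lem:desc} gives $e_k\le D+2\zeta+\sqrt{R(D)/(2k)}$. So $R(D)=o(k)$ for every $D>0$ suffices for imputability. This covers the image of any distribution on $[0,1]^s$ under a map that is $L$-Lipschitz from the supremum norm to $\rho$, when $L$ is fixed and $k/s\to\infty$. Conversely, the proof of Theorem \ref{thm:main} shows that determination forces $R(D)=O(k)$ for every $D>0$.
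\end{rmk}

Imputability at an order proportional to $k$ remains necessary when the columns and weights are chosen with knowledge of the target.

\begin{prop}\label{prop:design}
Let $P$ be categorical and $\eta,\gamma>0$. Let $\mathcal A$ be any family of nonempty sets of at most $k$ columns, with weights $\lambda_S\ge0$ summing to one. Write $P_S,Q_S$ for the marginals on $S$. Suppose that $\sum_{S\in\mathcal A}\lambda_SW(P_S,Q_S)\le\eta$ implies $W(P,Q)\le\gamma$ for every $Q$. Then for all $t\ge1$,
\[
e_t(P)\le\gamma+\sqrt{\frac{\log\lceil q^k/\eta^2\rceil}{2t}}.
\]
\end{prop}

\subsection{The Threshold for Marginals and Entropy}

From here on the data are categorical. By \eqref{eq:basic}, $u_k\ge(H(P)-k\log q)/d$. Hence a target with $H(P)$ of order $d$ is neither imputable nor determined at any order $k\to\infty$ with $k=o(d)$. An entropy constraint on the generator changes this.

\begin{thm}\label{thm:ent}
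Let $P$ be a distribution on $[q]^d$.
\begin{enumerate}
\item[(a)] For every $Q$ and all $k,\ell\ge1$,
\[
W(P,Q)^2\le 2v_k(P)+\frac2d\big(H(P)-H(Q)\big)_++4\varphi_q\big(\tau(M_K(P,Q))\big).
\]
\item[(b)] Let $1\le\ell\le k\le d$ and $\kappa=C_q\big(k^{-1/4}+(k/d)^{1/5}\big)$. There is a distribution $Q$ with
\[
M_k(P,Q)\le\kappa,\qquad H(Q)\ge H(P)-\kappa d,\qquad \varphi_q\big(W(P,Q)\big)\ge\frac{\ell}{2K}\,v_K(P)-\kappa.
\]
\end{enumerate}
\end{thm}

\begin{cor}\label{cor:ent}
Let $k\to\infty$ and $k=o(d)$, fix $\delta\in(0,1]$, and put $K=\lceil(1+\delta)k\rceil$. If $v_k(P_d)\to0$, then $(P_d)$ is entropy-determined at order $K$. If $(P_d)$ is entropy-determined at order $k$, then $v_K(P_d)\to0$.
\end{cor}

\begin{rmk}
For $k=o(d)$ we have $v_k=u_k-H(P)/d+o(1)$. Both thresholds can therefore be read from the curve $k\mapsto u_k$. Marginals alone suffice once it reaches zero. Marginals and entropy suffice once it reaches $H(P)/d$.
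\end{rmk}

\subsection{Convergence Rates for the Joint Distribution}

Let $\hat P_n$ be the empirical measure of $n$ independent draws from $P$. For $\mu\ge1$, consider the \mpw{} loss with an entropy bonus,
\[
\mathcal L(Q):=W(\hat P_n,Q)+\mu^2M_K(\hat P_n,Q)-\frac\mu dH(Q).
\]

\begin{thm}\label{thm:est}
\begin{enumerate}
\item[(a)] Let $\hat Q$ be any estimator with $\mathcal L(\hat Q)\le\mathcal L(P)+1$, such as a minimizer of $\mathcal L$ over a class containing $P$. If $n\ge\mu^4q^K$, then
\[
\E\,W(P,\hat Q)^2\le2v_k(P)+\frac5\mu+4\varphi_q\Big(\tau\Big(\frac{3+\log q}\mu\Big)\Big).
\]
In particular, for $\varepsilon,\delta\in(0,1)$ and $\ell=\lceil\delta k\rceil$, there are constants $\mu$ and $A$ depending only on $(\varepsilon,\delta,q)$ such that $n\ge Aq^{(1+\delta)k}$ gives $\E W(P,\hat Q)^2\le2v_k(P)+\varepsilon$.
\item[(b)] Fix $\varepsilon,\delta\in(0,1)$. If $k\to\infty$, $k=o(d)$ and $n\le q^{(1-\delta)k}$, then
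\[
\liminf_{d\to\infty}\ \inf_{\tilde Q}\ \sup_{P:\,v_k(P)\le\varepsilon}\E\,W(P,\tilde Q)\ge\frac18,
\]
where the infimum is over all estimators.
\end{enumerate}
\end{thm}

\begin{rmk}
Without the entropy bonus, the minimizer over all distributions is $\hat P_n$. By \eqref{eq:cont}, $\varphi_q(W(P,\hat P_n))\ge(H(P)-\log n)/d$, so $n$ must be exponential in $d$ when $H(P)$ is of order $d$. Part (a) also applies to continuous columns cut into $q$ equal bins. Then $v_k$ refers to the binned target, and $W$ increases by at most $1/q$.
\end{rmk}

\subsection{Theoretical Analysis of Mode Collapse}

\paragraph{The least diverse generator}
The next result measures the diversity that a marginal penalty enforces.

\begin{thm}\label{thm:collapse}
Let $P$ be a distribution on $[q]^d$ and $k\ge1$. Every $Q$ satisfies $H(Q)\ge h_P(k)-k\varphi_q(M_k(P,Q))$. Conversely, there is a distribution $Q$, supported within the support of $P$, with
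\[
M_k(P,Q)\le Ck^{-1/3},\qquad H(Q)\le h_P(k)+Ck^{2/3}\log(eq).
\]
For every $\ell\ge1$, this $Q$ satisfies
\begin{equation}\label{eq:far}
\varphi_q\big(W(P,Q)\big)\ge\frac\ell K\,u_K(P)-Ck^{-1/3}\log(eq).
\end{equation}
\end{thm}

\begin{rmk}
This generator produces only genuine records, and the proof shows that its marginals are accurate on average even in total variation. Its error comes from dropping and reweighting modes, which is type I mode collapse in the terminology of \cite{LZW}.
\end{rmk}

\paragraph{Latent class models}
Suppose that $P$ is a mixture of $N$ product distributions $\theta_{i,1}\otimes\dots\otimes\theta_{i,d}$, $i\in[N]$.

\begin{prop}\label{prop:latent}
\begin{enumerate}
\item[(a)] For any weights and components, $v_k(P)\le(\log N)/k+(k\log q)/d$.
\item[(b)] Let the weights be equal, and let the $\theta_{i,j}$ be i.i.d.\ copies of a fixed, finitely valued random distribution $\theta$ on $[q]$ with $I_0:=H(\E\theta)-\E H(\theta)>0$. Let $N\to\infty$, $\log N=o(d)$ and $k=\lfloor a(\log N)/I_0\rfloor$ for a fixed $a>0$. Then $\E v_k(P)\to I_0$ if $a<1$, and $\E v_k(P)\to0$ if $a>1$.
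\end{enumerate}
\end{prop}

\begin{rmk}
By (a), Theorem \ref{thm:est} covers all latent class models once $\log N\ll k\ll d$, with no separation between classes. By (b) and Theorem \ref{thm:ent}, the critical order for random classes is $(\log N)/I_0$.
\end{rmk}

\section{Concluding Remarks}\label{sec:conc}

Random marginals control a joint distribution when they contain enough entries to reconstruct a record. For categorical data and $k=o(d)$, with an entropy constraint, it is enough that they contain the information shared by the columns. In each case the condition is also necessary, up to a factor $1+\delta$ in the order, as $k\to\infty$.

Several questions remain. Our counterexamples match marginals approximately, and exact matching may determine more. The sharp constant is proved only for uniformly sampled columns. In particular, Corollary \ref{cor:ent} does not describe penalties adapted to a known graph. We have not treated the entropy threshold for unbinned continuous data or for $k$ proportional to $d$. Finally, we make no computational claim: the entropy of an implicit generator is not directly available, and we do not analyze minibatch training.

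\begin{thebibliography}{99}
\small
\bibitem{AGM} N. Alon, O. Goldreich and Y. Mansour. Almost $k$-wise independence versus $k$-wise independence. \emph{Inform. Process. Lett.} 88, 2003.
\bibitem{AGLMZ} S. Arora, R. Ge, Y. Liang, T. Ma and Y. Zhang. Generalization and equilibrium in generative adversarial nets (GANs). \emph{ICML}, 2017.
\bibitem{Aus} T. Austin. Multi-variate correlation and mixtures of product measures. \emph{Kybernetika} 56, 2020.
\bibitem{BE} D. Bartl and S. Eckstein. Fast Wasserstein rates for estimating probability distributions of probabilistic graphical models. arXiv:2510.09270, 2025.
\bibitem{BLM} S. Boucheron, G. Lugosi and P. Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.
\bibitem{CCL} S. Chen, K. Cong and J. Li. Optimal inference schedules for masked diffusion models. Preprint, 2025.
\bibitem{CH} A. Coja-Oghlan and M. Hahn-Klimroth. The cut metric for probability distributions. \emph{SIAM J. Discrete Math.} 35, 2021.
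\bibitem{CT} T. Cover and J. Thomas. \emph{Elements of Information Theory}, 2nd edition. Wiley, 2006.
\bibitem{DDF} M. Ding, C. Daskalakis and S. Feizi. GANs with conditional independence graphs: on subadditivity of probability divergences. \emph{AISTATS}, 2021.
\bibitem{GR} O. Goldreich and D. Ron. Testing distributions of huge objects. \emph{TheoretiCS} 2, 2023.
\bibitem{HV} T. S. Han and S. Verd\'u. Approximation theory of output statistics. \emph{IEEE Trans. Inform. Theory} 39, 1993.
\bibitem{KD} S. Kumar and N. Deb. Sample complexity bounds for categorical Markov random fields via discrete diffusions. arXiv:2610.02128, 2026.
\bibitem{LZW} W. S. Lu, C. Zhong and W. H. Wong. Efficient generative modeling via penalized optimal transport network. arXiv:2402.10456, 2024.
\bibitem{Marton} K. Marton. A simple proof of the blowing-up lemma. \emph{IEEE Trans. Inform. Theory} 32, 1986.
\bibitem{MSM} R. McKenna, D. Sheldon and G. Miklau. Graphical-model based estimation and inference for differential privacy. \emph{ICML}, 2019.
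\bibitem{MMU} C. M\'easson, A. Montanari and R. Urbanke. Maxwell construction: the hidden bridge between iterative and maximum a posteriori decoding. \emph{IEEE Trans. Inform. Theory} 54, 2008.
\bibitem{Mon} A. Montanari. Estimating random variables from random sparse observations. \emph{Eur. Trans. Telecommun.} 19, 2008.
\bibitem{Orn} D. Ornstein. \emph{Ergodic Theory, Randomness, and Dynamical Systems}. Yale University Press, 1974.
\bibitem{OW} D. Ornstein and B. Weiss. Finitely determined implies very weak Bernoulli. \emph{Israel J. Math.} 17, 1974.
\bibitem{RT} P. Raghavendra and N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. \emph{SODA}, 2012.
\bibitem{VTA} R. Vandermeulen, W. M. Tai and B. Aragam. Dimension-independent rates for structured neural density estimation. arXiv:2411.15095, 2024.
\bibitem{Wy} A. Wyner. The common information of two dependent random variables. \emph{IEEE Trans. Inform. Theory} 21, 1975.
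\bibitem{XR} A. Xu and M. Raginsky. Information-theoretic analysis of generalization capability of learning algorithms. \emph{NeurIPS}, 2017.
\end{thebibliography}

\appendix
\section*{Appendix}
Appendix A proves three lemmas, which hold for both types of data. Appendix B derives the results of Section \ref{sec:theory} from them.

\section{Auxiliary Results}

The first lemma shows that a coupling chosen for $K$ columns learns little about the last $\ell$ of them from the first $k$ observations.

\begin{lemma}[Decoupling]\label{lem:dec}
Suppose that $M_K(P,Q)\le\eta$. One can construct $X\sim P$, $Y\sim Q$, the indices $J=(J_1,\dots,J_K)$ and observations $O^k$ of $X$ on one probability space, with the following properties.
\begin{enumerate}
\item[(i)] Each of $X$ and $Y$ is independent of $J$, and $(X,O^k)$ is independent of $(J_{k+1},\dots,J_K)$.
\item[(ii)] If $f_j(O^k,a)$, for $j\in[d]$ and $a\in\X$, takes values in $[0,b]$ and is $b$-Lipschitz in $a$ for the metric $c$, then
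\[
\frac1d\sum_{j=1}^d\E f_j(O^k,Y_j)\le\frac1d\sum_{j=1}^d\E f_j(O^k,X_j)+b\,\tau(\eta).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
The cost $\rho_J$ depends only on the multiset of entries of $J$. Choose an optimal coupling $\pi_J\in\Pi(P,Q)$ that also depends only on this multiset. Draw $J$, then $(X,Y)\sim\pi_J$, and independently the rounding variables $\xi=(\xi_1,\dots,\xi_k)$. In the categorical case $\xi$ is omitted. Property (i) holds because the marginals of $\pi_J$ do not depend on $J$. By symmetry,
\begin{equation}\label{eq:sym}
\E\,c(X_{J_i},Y_{J_i})\le\eta\qquad\text{for every }i\le K.
\end{equation}

Write $J'=(J_1,\dots,J_k)$, $J''=(J_{k+1},\dots,J_K)$ and $Z^k=(Z_1,\dots,Z_k)$. Let $\tilde Z_i$ be formed from $Y$ as $Z_i$ is formed from $X$, with the same $J_i$ and $\xi_i$. In the continuous case $\E|\lfloor x+\xi_i\rfloor-\lfloor y+\xi_i\rfloor|=|x-y|$. So in both cases \eqref{eq:sym} gives $\PP(Z_i\ne\tilde Z_i)\le m\eta$. The triple $(J',Y,\xi)$ is independent of $J''$ and determines $\tilde Z^k$. Hence, by Fano's inequality,
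\[
I(J'';O^k,Y)\le I(J'';J',Y,\xi)+H(Z^k\mid J',Y,\xi)\le k\varphi_q(m\eta).
\]
The entries of $J''$ are independent, so $\sum_{i>k}I(J_i;O^k,Y)\le k\varphi_q(m\eta)$. By Pinsker's inequality and concavity of the square root,
\[
\frac1d\sum_j\E f_j(O^k,Y_j)\le\frac1\ell\sum_{i>k}\E f_{J_i}(O^k,Y_{J_i})+b\sqrt{\frac{k\varphi_q(m\eta)}{2\ell}}.
\]
By \eqref{eq:sym}, replacing $Y_{J_i}$ by $X_{J_i}$ on the right costs at most $b\eta$. By (i), the resulting average equals $d^{-1}\sum_j\E f_j(O^k,X_j)$.
\end{proof}

In the next two lemmas, $U$ is a finitely valued variable, jointly distributed with $X\sim P$. The indices $J_i$ and rounding variables $\xi_i$ are independent of $(U,X)$.

\begin{lemma}[Thinning]\label{lem:thin}
Let $k\ge1$. There is a finitely valued function $T$ of $(U,X)$, with $H(T)\le\log(e(k\log q+3))$, such that the following holds for $V=(U,T)$. Given two functions $F_1,F_2$ from the support of $V$ to $[0,1]$, there is a distribution $\Lambda'$ on that support for which $Q:=\sum_v\Lambda'(v)\law(X\mid V=v)$ satisfies
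\begin{enumerate}
\item[(i)] $M_k(P,Q)\le2\zeta+Ck^{-1/3}$;
\item[(ii)] $H(\Lambda')\le I(U;O^k)+Ck^{2/3}\log(eq)$;
\item[(iii)] $|\sum_v\Lambda'(v)F_i(v)-\E F_i(V)|\le Ck^{-1/3}$ for $i=1,2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $O=O^k$, let $p$ denote probability mass functions, and put $s=k^{2/3}\log(eq)$.

\emph{Step 1: the information density is nearly a function of $(U,X)$.} Let
\[
\imath:=\log\frac{p(O\mid U)}{p(O)},\qquad \psi:=\E[\imath\mid U,X].
\]
Let $O_{-i}$ be $O$ with $O_i$ removed, and define $\imath_i$ as $\imath$ with $O_{-i}$ in place of $O$. Since $J_i$ is independent of $(U,O_{-i})$,
\[
\imath-\imath_i=\log\frac1{p(Z_i\mid J_i,O_{-i})}-\log\frac1{p(Z_i\mid J_i,O_{-i},U)}.
\]
Each logarithm is nonnegative. Because $Z_i$ takes at most $q$ values, each exceeds $\log q+t$ with probability at most $e^{-t}$. Its second moment is therefore at most $(\log q+\sqrt2)^2\le2\log^2(eq)$. Given $(U,X)$ the $O_i$ are independent, so the Efron--Stein inequality yields
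\[
\E(\imath-\psi)^2\le4k\log^2(eq),\qquad\text{and hence}\qquad \PP(\imath>\psi+s)\le4k^{-1/3}.
\]

\emph{Step 2: the rate of a component.} Set $T=\lceil\psi_+\rceil$. It takes finitely many values because $\imath$ does. The bound $\log x\le x$ gives $\E(-\imath)_+\le1$, so
\[
\E T\le I(U;O)+2\le k\log q+2.
\]
Comparison with a geometric distribution gives $H(T)\le\log(e(1+\E T))$, which is the stated bound. By Markov's inequality, $\log(1/p(T\mid U))>s$ has probability at most $H(T)/s\le Ck^{-1/3}$. Moreover $p(O\mid V)\le p(O\mid U)/p(T\mid U)$. For $v=(u,t)$ put $r(v)=t+3s$, and call $(v,o)$ \emph{typical} if
\[
p(o\mid v)\le e^{r(v)-s}p(o).
\]
The preceding bounds show that $(V,O)$ is atypical with probability at most $Ck^{-1/3}$.

\emph{Step 3: random deletion.} Let $\Lambda$ be the law of $V$. Independently for each $v$ in its support, put $w(v)=\Lambda(v)/\pi_v$ with probability $\pi_v=\min\{1,\Lambda(v)e^{r(v)}\}$, and $w(v)=0$ otherwise. Then
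\[
\E w(v)=\Lambda(v),\qquad\operatorname{Var}w(v)\le\Lambda(v)e^{-r(v)},
\]
and every nonzero $w(v)$ is at least $e^{-r(v)}$. Define
\[
\mathcal E:=\sum_o\Big|\sum_v(w-\Lambda)(v)\,p(o\mid v)\Big|+\sum_{F\in\{r,F_1,F_2\}}\Big|\sum_v(w-\Lambda)(v)F(v)\Big|.
\]
In the first sum, atypical pairs contribute at most $Ck^{-1/3}$ in expectation. For fixed $o$, the typical part is centered, with variance at most
\[
\sum_{v:\,(v,o)\text{ typical}}\Lambda(v)e^{-r(v)}p(o\mid v)^2\le e^{-s}p(o)^2.
\]
So typical pairs contribute at most $e^{-s/2}$ in total. Each of the other three terms has expectation at most $(\E[F(V)^2e^{-r(V)}])^{1/2}\le Ce^{-s/2}$, since $r\ge3s$. Thus $\E\mathcal E\le\epsilon:=C_0k^{-1/3}$ for an absolute constant $C_0$. Fix a realization with $\mathcal E\le\epsilon$.

\emph{Step 4: normalization.} If $\epsilon>1/2$, any point mass $\Lambda'$ satisfies the lemma for a suitable $C$. Otherwise, the total mass $\bar w=\sum_vw(v)$ satisfies $|\bar w-1|\le\epsilon$, by the first sum in $\mathcal E$. Put $\Lambda'=w/\bar w$. Then (iii) holds with error $2\epsilon$.

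The laws of $O$ under $P$ and under $Q$ are within $\epsilon$ in total variation, and $J$ is uniform under both. For each $J$, couple the two vectors $Z^k$ maximally, and then draw the records from their conditional laws. When the vectors agree, the records are within $2\zeta$ in $\rho_J$. This proves (i). Finally,
\[
H(\Lambda')\le\sum_v\Lambda'(v)r(v)+\log\bar w\le(1+2\epsilon)\big(I(U;O)+2+3s+\epsilon\big)+\epsilon.
\]
Since $I(U;O)\le k\log q$, this proves (ii).
\end{proof}

\begin{lemma}[Imputation from a description]\label{lem:desc}
Suppose that $U\in\X^d$ and $\E\rho(X,U)\le D$. Then for integers $0\le s<t$,
\[
e_t(P)\le D+2\zeta+\sqrt{\frac{I(U;O^t)-I(U;O^s)}{2(t-s)}}.
\]
\end{lemma}

\begin{proof}
Let $a=(I(U;O^t)-I(U;O^s))/(t-s)$. By the chain rule, some $i$ with $s\le i<t$ has $I(U;O_{i+1}\mid O^i)\le a$. Draw $U^*$ from $\law(U\mid O^i)$, conditionally independent of everything else given $O^i$. By Pinsker's inequality, the laws of $(U,O_{i+1})$ and $(U^*,O_{i+1})$ are within $\sqrt{a/2}$ in total variation. Hence
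\[
\E\rho(X,U^*)-\zeta\le\E\,c(U^*_{J_{i+1}},Z_{i+1}/m)\le\E\,c(U_{J_{i+1}},Z_{i+1}/m)+\sqrt{a/2}\le D+\zeta+\sqrt{a/2}.
\]
The variable $U^*$ is a randomized function of $O^i$, so $e_t\le e_i\le\E\rho(X,U^*)$.
\end{proof}

\section{Proofs of the Results in Section \ref{sec:theory}}

\subsection{Proofs of Theorems \ref{thm:upper} and \ref{thm:collapse}}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Let $\eta=M_K(P,Q)$ and let $\hat x=\hat x(O^k)$ be any imputation map. Lemma \ref{lem:dec}, with $f_j(O^k,a)=c(\hat x_j,a)$ and $b=1$, gives $\E\rho(\hat x,Y)\le\E\rho(\hat x,X)+\tau(\eta)$. Therefore
\[
W(P,Q)\le\E\rho(X,Y)\le2\E\rho(\hat x,X)+\tau(\eta).
\]
Take the infimum over $\hat x$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:collapse}]
The first claim follows from $H(Q)\ge h_Q(k)$ and \eqref{eq:cont}. For the second, apply Lemma \ref{lem:thin} with $U=X$. The components $\law(X\mid V=v)$ are point masses, so $H(Q)\le H(\Lambda')$, and $I(U;O^k)=h_P(k)$. Finally, \eqref{eq:basic} and \eqref{eq:cont} give
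\[
h_P(k)+\ell u_K(P)\le h_P(K)\le H(Q)+K\varphi_q(W(P,Q)),
\]
which implies \eqref{eq:far}.
\end{proof}

\subsection{Proofs of Theorem \ref{thm:main} and Proposition \ref{prop:design}}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Here $\ell=K-k\ge\delta k$.

(a) Suppose that $M_K(P_d,Q_d)\to0$. At any fixed resolution, $\tau(M_K(P_d,Q_d))\to0$. Theorem \ref{thm:upper} then gives $\limsup W(P_d,Q_d)\le2\limsup e_k(P_d)$, which can be made arbitrarily small.

(b) In the categorical case, take $Q_d$ from Theorem \ref{thm:collapse}. Then $M_k(P_d,Q_d)\to0$, so $W(P_d,Q_d)\to0$. By \eqref{eq:far} and \eqref{eq:basic}, $e_K\le u_K\to0$.

Consider the continuous case. For each $\gamma>0$ there is $\eta(\gamma)>0$ such that, for all large $d$ and all $Q$,
\[
M_k(P_d,Q)\le\eta(\gamma)\quad\Longrightarrow\quad W(P_d,Q)\le\gamma.
\]
Otherwise a subsequence of counterexamples, completed by $Q_d=P_d$, would contradict determination. Let $R$ be the rate--distortion function of $P_d$ from Remark \ref{rmk:rd}. It is finite, nonincreasing and convex on $(0,\infty)$.

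Fix $\gamma>0$ and a resolution $m\ge4/\eta(\gamma)$. We claim that for all large $d$, and all finitely valued $U\in[0,1]^d$ with $\E\rho(X,U)\le D$,
\begin{equation}\label{eq:rd}
R(D+2\gamma)\le I(U;O^k)+Ck^{2/3}\log(e(m+1)).
\end{equation}
To see this, apply Lemma \ref{lem:thin} with $F_1(v)=\E[\rho(X,U)\mid V=v]$. For large $d$ the resulting $Q$ has $M_k(P_d,Q)\le\eta(\gamma)$, so $W(P_d,Q)\le\gamma$. Draw $V'=(U',T')$ from $\Lambda'$ and then $Y$ from the corresponding component. Then $Y\sim Q$ and $\E\rho(Y,U')\le D+Ck^{-1/3}\le D+\gamma$. Gluing this pair to an optimal coupling of $Q$ and $P_d$ gives $\E\rho(X,U')\le D+2\gamma$. Since $I(U';X)\le H(\Lambda')$, the claim follows.

Now fix $D\in(0,1)$. We use \eqref{eq:rd} twice. First take $\gamma=D/8$, and let $U$ be a rounding of $X$ with distortion at most $D/4$. Since $I(U;O^k)\le k\log(m+1)$, we obtain $R(D/2)\le Ak$ for all large $d$, with $A$ independent of $d$.

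Next take any $\gamma>0$ and $m\ge4/\eta(\gamma)$. Choose $U$ with distortion at most $D$ and $I(U;X)\le R(D)+1$. By data processing, \eqref{eq:rd} and convexity of $R$,
\[
I(U;O^K)-I(U;O^k)\le R(D)-R(D+2\gamma)+o(k)\le\frac{4\gamma}DR(D/2)+o(k)\le\frac{4\gamma A}Dk+o(k).
\]
Lemma \ref{lem:desc}, with $s=k$ and $t=K$, gives
\[
\limsup_{d\to\infty}e_K(P_d)\le D+\frac2m+\sqrt{\frac{2\gamma A}{D\delta}}.
\]
The constant $A$ does not depend on the second choice of $\gamma$ and $m$. Choose $D$ small, then $\gamma$ small, and then $m$ large.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:design}]
Let $Q$ be the empirical measure of $n=\lceil q^k/\eta^2\rceil$ draws from $P$. On each $S\in\mathcal A$, its expected total variation error is at most $\frac12\sqrt{q^k/n}\le\eta$. So some realization meets the marginal constraint and has $W(P,Q)\le\gamma$. An optimal coupling gives $U\sim Q$ with $\E\rho(X,U)\le\gamma$ and $H(U)\le\log n$. Apply Lemma \ref{lem:desc} with $s=0$.
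\end{proof}

\subsection{Proofs of Theorem \ref{thm:ent} and Corollary \ref{cor:ent}}

\begin{proof}[Proof of Theorem \ref{thm:ent}(a)]
By continuity, it suffices to prove the bound with $M_K(P,Q)$ replaced by any positive $\eta\ge M_K(P,Q)$. Put $\sigma=\tau(\eta)$. If $\sigma>1/2$, then $4\varphi_q(\sigma)>1$ and there is nothing to prove. So assume $\sigma\le1/2$, and use the construction of Lemma \ref{lem:dec}. Define
\[
\nu_j:=(1-\sigma)\law(X_j\mid O^k)+\sigma\operatorname{Unif}[q],\qquad\nu:=\nu_1\otimes\dots\otimes\nu_d.
\]
The functions $f_j(O^k,a)=-\log\nu_j(a)$ take values in $[0,b]$, where $b=\log(q/\sigma)$. They are therefore $b$-Lipschitz for the discrete metric. Since $-\log(1-\sigma)\le2\sigma$,
\[
\frac1d\E[-\log\nu(X)]\le u_k(P)+2\sigma.
\]
By Lemma \ref{lem:dec}(ii),
\[
\frac1d\E[-\log\nu(Y)]\le u_k(P)+2\sigma+b\sigma\le u_k(P)+2\varphi_q(\sigma).
\]
As $Y$ is independent of $J$, we have $I(Y;O^k)\le H(Z^k\mid J_1,\dots,J_k)=h_P(k)$. Hence
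\[
H(Y\mid O^k)\ge H(Q)-h_P(k)=H(X\mid O^k)-\big(H(P)-H(Q)\big).
\]
Subtracting the conditional entropies from the cross-entropies, we find that both
\[
\frac1d\E\KL\big(\law(X\mid O^k)\,\|\,\nu\big)\qquad\text{and}\qquad\frac1d\E\KL\big(\law(Y\mid O^k)\,\|\,\nu\big)
\]
are at most
\[
\Gamma:=v_k(P)+\frac1d\big(H(P)-H(Q)\big)_++2\varphi_q(\sigma).
\]
Given $O^k$, the measure $\nu$ is a product. Convexity of $W$, the triangle inequality and Marton's inequality give
\[
W(P,Q)\le\E\,W\big(\law(X\mid O^k),\nu\big)+\E\,W\big(\nu,\law(Y\mid O^k)\big)\le2\sqrt{\Gamma/2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ent}(b)]
Write $u_t=u_t(P)$ and $\beta=k^{-1/4}+(k/d)^{1/5}$. Implied constants in $O(\cdot)$ depend only on $q$. We first replace $P$ by a mixture of products and then thin that mixture.

\emph{Step 1: pinning.} Let $B=\lceil\sqrt{d/k}\,\rceil$. The sequence $u_t$ is nonincreasing and lies in $[0,\log q]$. So some $L\in\{0,k,\dots,(B-1)k\}$ satisfies
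\[
u_L-u_{L+k}\le\frac{\log q}B,\qquad L\le\sqrt{kd}.
\]
Let $U$ consist of $L$ observations of $X$, and put $\theta_j=\law(X_j\mid U)$. Given $U$, draw $X'$ from $\theta_1\otimes\dots\otimes\theta_d$, and let $P'$ be the law of $X'$. Then
\begin{equation}\label{eq:uL}
H(X'\mid U)=du_L\ge H(X\mid U)\ge H(P)-L\log q.
\end{equation}
For a fresh tuple $J$ of length $k$,
\[
\E\KL\big(\law(X_J\mid J,U)\,\big\|\,\theta_{J_1}\otimes\dots\otimes\theta_{J_k}\big)=ku_L-\sum_{t=L}^{L+k-1}u_t\le\frac{k\log q}B.
\]
Given $(J,U)$, the vector $X'_J$ can be coupled with a draw from this product so that they differ only at repeated indices. The expected fraction of these is at most $k/d$. By Marton's inequality and convexity of $W$,
\[
M_k(P,P')\le\alpha:=\sqrt{\frac{\log q}{2B}}+\frac kd=O\big((k/d)^{1/4}\big).
\]
Thus $\alpha$ and $\varphi_q(\alpha)$ are $O(\beta)$.

The same count of repeated indices gives $H(X'_J\mid J,U)\ge ku_L-(k^2/d)\log q$. Let $O'^k$ denote fresh observations of $X'$. By \eqref{eq:cont},
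\begin{equation}\label{eq:IU}
I(U;O'^k)=h_{P'}(k)-H(X'_J\mid J,U)\le h_P(k)-ku_L+O(k\beta).
\end{equation}

\emph{Step 2: thinning.} Apply Lemma \ref{lem:thin} to $(U,X')$. Writing $P_v=\law(X'\mid V=v)$, take
\[
F_1(v)=\frac{H(P_v)}{d\log q},\qquad F_2(v)=\frac{h_{P_v}(K)}{K\log q}.
\]
We obtain $Q=\sum_v\Lambda'(v)P_v$ with $M_k(P,Q)\le\alpha+Ck^{-1/3}=O(\beta)$.

By concavity of entropy and Lemma \ref{lem:thin}(iii),
\[
H(Q)\ge H(X'\mid V)-O(d\beta)\ge H(X'\mid U)-H(T)-O(d\beta).
\]
Since $H(T)=O(k)$ and $L\le\sqrt{kd}$, it follows from \eqref{eq:uL} that
\begin{equation}\label{eq:HQ}
H(Q)\ge du_L-O(d\beta)\ge H(P)-O(d\beta).
\end{equation}

Next, conditioning on $U$ alone instead of $V$ can only increase entropy, so $\E\,h_{P_V}(K)\le Ku_L$. Using Lemma \ref{lem:thin}(ii) and (iii) and then \eqref{eq:IU}, we obtain
\begin{equation}\label{eq:hQ}
h_Q(K)\le H(\Lambda')+\sum_v\Lambda'(v)h_{P_v}(K)\le h_P(k)+\ell u_L+O(K\beta).
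\end{equation}

\emph{Step 3: $Q$ is far from $P$.} Put $\phi=\varphi_q(W(P,Q))$. We have $h_P(K)\ge h_P(k)+\ell u_K$. Comparing with \eqref{eq:hQ} through \eqref{eq:cont} gives
\[
u_K-u_L\le\frac K\ell\big(\phi+O(\beta)\big).
\]
The first inequality in \eqref{eq:HQ}, with \eqref{eq:cont}, gives
\[
u_L-\frac{H(P)}d\le\phi+O(\beta).
\]
Add these two bounds. Since $K\le2k$, \eqref{eq:basic} shows that $v_K(P)\le u_K-H(P)/d+O(\beta)$. Therefore $v_K(P)\le(2K/\ell)(\phi+O(\beta))$, as required.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:ent}]
Take $\ell=\lceil\delta k\rceil\le k$. The first claim is immediate from Theorem \ref{thm:ent}(a). For the second, the distributions $Q_d$ from Theorem \ref{thm:ent}(b) have $M_k(P_d,Q_d)\to0$ and $H(Q_d)\ge H(P_d)-o(d)$. Hence $W(P_d,Q_d)\to0$. Since $\ell/K$ is bounded below, $v_K(P_d)\to0$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:est}}

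\begin{proof}
(a) Put $G=M_K(\hat P_n,P)$ and $\Delta=(H(P)-H(\hat Q))/d\ge-\log q$. Bounding each marginal distance by total variation gives
\[
\E G\le\tfrac12\sqrt{q^K/n}\le\frac1{2\mu^2}.
\]
Since $0\le W\le1$, the hypothesis on $\hat Q$ implies
\[
\mu^2M_K(\hat P_n,\hat Q)+\mu\Delta\le2+\mu^2G.
\]
It follows that $\E\Delta_+\le5/(2\mu)$. By the triangle inequality, it also follows that
\[
\E M_K(P,\hat Q)\le2\E G+\frac2{\mu^2}+\frac{\log q}\mu\le\frac{3+\log q}\mu.
\]
Take expectations in Theorem \ref{thm:ent}(a), using that $\varphi_q\circ\tau$ is concave and nondecreasing. For $\ell=\lceil\delta k\rceil$ we have $k/\ell\le1/\delta$ and $q^K\le q\cdot q^{(1+\delta)k}$, which gives the last assertion.

(b) Let $N=2\lceil q^{(1-\delta)k}\rceil$. Draw $N$ independent uniform words from $[q]^d$, and let $P$ give weight $1/N$ to each.

With probability tending to one, $J_1,\dots,J_k$ contain at least $(1-\delta/2)k$ distinct indices. On that event, the probability that a second word agrees with the observed entries is at most $Nq^{-(1-\delta/2)k}\to0$. So $\E e_k(P)\to0$. Since $v_k\le\varphi_q(e_k)$, the probability that $v_k(P)>\varepsilon$ tends to zero.

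Generate the data by drawing $n$ labels from $[N]$. Let $\mathcal U$ be the set of words whose labels are not drawn; there are at least $N/2$ such labels. The function $f(y)=\min\{\rho(y,\mathcal U),1/4\}$ is $1$-Lipschitz, and $\int f\,dP\le1/8$. Given the labels and the data, the unseen words are uniform and independent of any estimator $\tilde Q$. By Hoeffding's inequality, each lies within $1/4$ of a fixed $y$ with probability at most $e^{-d/8}$. Thus
\[
\E\,W(P,\tilde Q)\ge\E\int f\,d(\tilde Q-P)\ge\frac14\big(1-Ne^{-d/8}\big)-\frac18=\frac18-o(1).
\]
As $W\le1$, restricting the prior to $\{v_k(P)\le\varepsilon\}$ changes this bound by $o(1)$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:latent}}

\begin{proof}
(a) Let $U$ be the class label and $\bar H=d^{-1}\sum_jH(X_j\mid U)$. Then
\[
ku_k\le h_P(k)\le\log N+k\bar H,\qquad H(X\mid O^k)\ge d\bar H-k\log q.
\]
The bound follows from the definition of $v_k$.

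(b) Put $H_1=H(\E\theta)$, $H_0=\E H(\theta)$ and $t=\lfloor a(\log N)/I_0\rfloor$. By Jensen's inequality, $\E h_P(t)\le tH_1$.

Suppose that $a>1$. With probability tending to one, all but $o(t)$ of the $t$ sampled columns are distinct. On these columns the classes form a random code for the memoryless channel that draws a letter from its input $\theta$. The mutual information of this channel is $I_0$, and the rate of the code stays below $I_0$ by a fixed margin. By Shannon's random coding theorem \cite{CT}, the class can be decoded with average error tending to zero. Fano's inequality then gives $\E H(U\mid O^t)=o(\log N)$, and therefore
\[
\frac{\E h_P(t)}{\log N}\to1+\frac{aH_0}{I_0}\qquad(a>1).
\]
As $a\downarrow1$, the right side tends to $H_1/I_0$. The function $t\mapsto\E h_P(t)$ is concave, vanishes at zero and is at most $tH_1$. So for $a\le1$ the limit is $aH_1/I_0$.

Slopes of concave functions converge wherever the limit is differentiable. Hence $\E u_k\to H_1$ for $a<1$ and $\E u_k\to H_0$ for $a>1$. Finally, $dH_0\le\E H(P)\le dH_0+\log N$ and $k=o(d)$, so the claim follows from \eqref{eq:basic}.
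\end{proof}

\end{document}
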